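# A Short Proof of the 0.234 Rule for Metropolis-Coupled Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Atchadé, Roberts and Rosenthal on temperature spacing in Metropolis-coupled MCMC. It concerns stationary chains whose target is a power-tempered product of $d$ identical factors, with a log-density of finite positive variance. As $d\to\infty$, the spacing that maximises the limiting expected squared jumping distance has swap acceptance rate 0.234, to three decimal places. We write the acceptance rate as the expected minimum of two independent importance weights drawn at one fixed temperature, so that the ordinary i.i.d. central limit theorem suffices. The same formula shows that the exact optimal spacings in dimension $d$, multiplied by $\sqrt d$, converge to the limiting optimum.

*Key words and phrases.* Parallel tempering, optimal scaling, importance weights.

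## 1. Introduction

Metropolis-coupled Markov chain Monte Carlo (MCMCMC) [5], or parallel tempering, samples a multimodal density $f_d$ on $\mathbf R^d$ by running chains for several of its powers $f_d^\beta$, with $0<\beta\le1$. From time to time two chains propose to exchange states. Suppose they have inverse temperatures $\beta$ and $\beta+\epsilon$, normalised target densities $p\propto f_d^\beta$ and $q\propto f_d^{\beta+\epsilon}$, and current states $\mathbf x$ and $\mathbf y$. The exchange is then accepted with probability

$$
1\wedge\frac{p(\mathbf y)\,q(\mathbf x)}{p(\mathbf x)\,q(\mathbf y)},\tag{1}
$$

where $a\wedge b=\min(a,b)$.

A wide spacing $\epsilon$ makes exchanges rare, and a narrow one makes each exchange worth little. Atchadé, Roberts and Rosenthal [2, Theorem 1] settled this trade-off for i.i.d. product targets, in stationarity and as $d\to\infty$. They showed that the expected squared jump in inverse temperature is largest when about 23.4% of the exchanges are accepted.

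This paper reproves all parts of their theorem (Theorem 1 below). The usual approach studies the logarithm of the ratio in (1) with $\mathbf x\sim p$ and $\mathbf y\sim q$. Since $q$ moves with $\epsilon$, this logarithm is a row sum of a triangular array, and one must control how the law of its terms varies with the temperature.

We never sample from $q$. The acceptance rate is exactly $\mathbb E[W\wedge W']$, where $W$ and $W'$ are the values of $q/p$ at two independent draws from $p$. Now $\log W$ is an affine function of a partial sum of one fixed i.i.d. sequence, and the inequality $(W\wedge W')^2\le WW'$ justifies passing to the limit.

Section 2 gives the proof and compares it with earlier work. It also uses the same inequality to show that the finite-dimensional optimisers converge (Corollary 1). Section 3 treats Simulated Tempering.

## 2. Optimal Spacings for MCMCMC

Fix $\beta\in(0,1)$, put $\delta=1-\beta$, and let $0\le\epsilon\le\delta$. In stationarity, $\mathbf x\sim p$ and $\mathbf y\sim q$ are independent, and $ACC$ denotes the expectation of (1). An accepted swap moves a state by $\epsilon$ in inverse temperature, and a rejected swap does not move it. The expected squared jumping distance, and its version for a function $h:[0,1]\to\mathbf R$, are therefore

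$$
ESJD=\epsilon^2\,ACC,\qquad ESJD(h)=\big(h(\beta+\epsilon)-h(\beta)\big)^2\,ACC.\tag{2}
$$

As in [2], the target has product form:

$$
f_d(\mathbf x)=\prod_{i=1}^d f(x_i).\tag{3}
$$

Writing $X$ for a random variable with density proportional to $f^\beta$, we assume

$$
0<\int f^\beta<\infty,\qquad \int f<\infty,\qquad 0<I:=\operatorname{Var}\big(\log f(X)\big)<\infty.\tag{4}
$$

These conditions are implicit in [2], where $I$ is written $I(\beta)$. They say that the distributions involved exist and that $I$ is finite and positive. All ratios of densities are taken on $\{f_d>0\}$.

### 2.1. Main Result

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and set

$$
J(\ell)=2\ell^2\,\Phi\big(-\ell\sqrt{I/2}\big),\qquad \ell\ge0.
$$

**Theorem 1** ([2]). *Assume (3) and (4). Let $d\to\infty$ with $\sqrt d\,\epsilon\to\ell\in[0,\infty)$, for instance with $\epsilon=\ell/\sqrt d$.*

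*(a) We have $ACC\to2\Phi\big(-\ell\sqrt{I/2}\big)$ and $d\cdot ESJD\to J(\ell)$. If $\ell>0$, then*

$$
ESJD\sim\frac{2}{dI}\;ACC\;\big(\Phi^{-1}(ACC/2)\big)^2.\tag{5}
$$

*(b) The function $J$ has a unique maximiser $\hat\ell$. The corresponding limiting acceptance rate $\hat a$ is 0.234, to three decimal places.*

*(c) For every differentiable $h$, we have $d\cdot ESJD(h)\to h'(\beta)^2J(\ell)$. So $\hat\ell$ maximises this limit as well, uniquely if $h'(\beta)\ne0$.*

We use the i.i.d. central limit theorem, the standard rules for weak convergence, and the following fact: if $Y_d\Rightarrow Y$ and $\sup_d\mathbb EY_d^2<\infty$, then $\mathbb EY_d\to\mathbb EY$ [3, Theorem 25.12 and its corollary].

*Proof.* Put $w=q/p$, so that (1) equals $1\wedge\big(w(\mathbf x)/w(\mathbf y)\big)$. Integrating against $p(\mathbf x)q(\mathbf y)=p(\mathbf x)p(\mathbf y)w(\mathbf y)$ gives

$$
ACC=\mathbb E[W\wedge W'],\tag{6}
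$$

where $W,W'$ are the values of $w$ at two independent draws from $p$. Since $\mathbb EW=1$,

$$
\mathbb E\big[(W\wedge W')^2\big]\le\mathbb E[WW']=1.\tag{7}
$$

Let $\xi=\log f(X)-\mathbb E\log f(X)$ and $m(\epsilon)=\mathbb Ee^{\epsilon\xi}$. By (3) and $\mathbb EW=1$,

$$
\log W=\epsilon\,(\xi_1+\dots+\xi_d)-d\log m(\epsilon),\tag{8}
$$

where the $\xi_i$ are independent copies of $\xi$. Their law depends on neither $d$ nor $\epsilon$.

For $0<\epsilon\le\delta$, the quotient $(e^{\epsilon\xi}-1-\epsilon\xi)/\epsilon^2$ is nonnegative. It is at most $\xi^2/2$ when $\xi\le0$, and at most $e^{\delta\xi}/\delta^2$ when $\xi>0$, by the power series. Both bounds are integrable by (4), so dominated convergence gives

$$
m(\epsilon)=1+\tfrac12I\epsilon^2+o(\epsilon^2).\tag{9}
$$

Put $s=\ell\sqrt I$, and let $N,N'$ be independent standard normals. By (8), (9) and the central limit theorem,

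$$
W\Rightarrow L:=e^{sN-s^2/2}.\tag{10}
$$

By independence, $W\wedge W'\Rightarrow L\wedge L'$, where $L'=e^{sN'-s^2/2}$. The bound (7) lets us take expectations. Using symmetry and then $e^{sz-s^2/2}\varphi(z)=\varphi(z-s)$, we obtain

$$
ACC\to\mathbb E[L\wedge L']=2\,\mathbb E\big[L\,\mathbf 1_{N<N'}\big]=2\,\mathbb P(N+s<N')=2\Phi(-u),
$$

where $u=s/\sqrt2=\ell\sqrt{I/2}$. The limits in (a) and (c) now follow from (2). So does (5), because $\Phi^{-1}(ACC/2)\to-u$ and $d\epsilon^2\to2u^2/I$.

For (b), we have $J(\ell)=(4/I)\,u^2\Phi(-u)$, and

$$
\frac{d}{du}\,u^2\Phi(-u)=u\varphi(u)\big(2R(u)-u\big),\qquad R(u):=\frac{\Phi(-u)}{\varphi(u)}=\int_0^\infty e^{-ut-t^2/2}\,dt.
$$

As $R$ is positive and decreasing, $2R(u)-u$ changes sign exactly once, from positive to negative. The unique maximiser $\hat u$ is thus the root of $2\Phi(-u)=u\varphi(u)$. To five decimal places:

| $u$ | $2\Phi(-u)$ | $u\varphi(u)$ |
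|---|---|---|
| 1.190 | 0.23405 | 0.23386 |
| 1.191 | 0.23365 | 0.23378 |

Hence $1.190<\hat u<1.191$, and $\hat a=2\Phi(-\hat u)$ lies between 0.2336 and 0.2341. The optimal scale is $\hat\ell=\hat u\sqrt{2/I}$. ∎

Relation (5) is written with an equals sign in [2], but it is derived there as a limit and need not hold for finite $d$. For example, take $f(x)=e^{-|x|}$ and $d=1$. Then $I=\beta^{-2}$, and (6) gives $ACC=2\beta/(2\beta+\epsilon)$, which does not satisfy (5) with equality.

### 2.2. Optimising Before Taking the Limit

Theorem 1, like the proof in [2], lets $d\to\infty$ first and optimises afterwards. The two operations can be exchanged, even when every admissible spacing is allowed to compete. This is an addition to the theorem and is not needed for its proof.

**Corollary 1.** *Assume (3) and (4), and let $h$ be differentiable with $h'(\beta)\neq0$, for instance $h(t)=t$. For each $d$, the function $ESJD(h)$ attains its maximum over $\epsilon\in[0,\delta]$. Any sequence of maximisers $\epsilon_d$ satisfies $\sqrt d\,\epsilon_d\to\hat\ell$, and its acceptance rates tend to $\hat a$.*

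*Proof.* By (6), (8) and dominated convergence, $m$ and $ACC$ are continuous in $\epsilon\in[0,\delta]$. So the maximum is attained. Since $W\wedge W'\le\sqrt{WW'}$,

$$
ACC\le\big(\mathbb E\sqrt W\big)^2=\rho(\epsilon)^d,\qquad \rho(\epsilon):=\frac{m(\epsilon/2)^2}{m(\epsilon)}.
$$

For $\epsilon>0$ we have $\rho(\epsilon)<1$, because $e^{\epsilon\xi/2}$ has positive variance. Thus $-\epsilon^{-2}\log\rho(\epsilon)$ is continuous and positive on $(0,\delta]$, and by (9) it tends to $I/4$ at zero. It is therefore bounded below by some $c>0$.

Also $|h(\beta+\epsilon)-h(\beta)|\le C\epsilon$ on $[0,\delta]$ for some $C$. With $\ell_d=\sqrt d\,\epsilon_d$, it follows that

$$
V_d:=d\cdot\max_\epsilon ESJD(h)\le C^2\ell_d^2\,e^{-c\ell_d^2}.
$$

Comparison with the spacing $\hat\ell/\sqrt d$ gives $\liminf V_d\ge h'(\beta)^2J(\hat\ell)>0$. Hence $(\ell_d)$ is bounded. By Theorem 1(c), applied along a subsequence, any limit point $\ell$ of $(\ell_d)$ satisfies $J(\ell)\ge J(\hat\ell)$, so $\ell=\hat\ell$. Theorem 1(a) then gives the acceptance rate. ∎

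If $h'(\beta)=0$, the limit in Theorem 1(c) vanishes identically, and Corollary 1 can fail. For $h(t)=(t-\beta)^2$ we have $d^2\,ESJD(h)\to\ell^2J(\ell)$, which is still strictly increasing at $\hat\ell$. The assertion in [2] about all differentiable $h$ must therefore be read as in Theorem 1(c), as a statement about the limit of $d\cdot ESJD(h)$.

### 2.3. Relation to Earlier Proofs

The curve $J$ and the value 0.234 first arose for random-walk Metropolis [11]. For tempering, Kone and Kofke [6] obtained the value 0.23 under a constant heat capacity assumption.

The proof in [2] proceeds as follows:

- It differentiates the mean of $\log f$ with respect to the inverse temperature.
- It expands characteristic functions at both $\beta$ and $\beta+\epsilon$, using continuity of the variance in the temperature.
- It quotes from [11] a formula for $\mathbb E(1\wedge e^A)$ with $A$ normal.

Tawn and Roberts [14] treat a generalisation along the same lines, with third-order expansions. A more general route is given by Vogrinc and Kendall [16], and in Hamiltonian form by Dobson, Sanz-Serna and Zygalakis [4]. There one deduces from the symmetry of the Metropolis–Hastings ratio that the mean of its logarithm is asymptotically minus half the variance. One then verifies the hypotheses of a central limit theorem for triangular arrays.

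The proof in Section 2.1 needs no triangular array, no moments of $\log f$ at a second temperature, and no lemma relating mean to variance. Its only estimates are (7) and (9), and both are proved there.

The individual ingredients are known. The closest precedent for (6) is due to Predescu, Predescu and Ciobanu [10, equation (6)]. They write $ACC$ as an average over two independent states at the midpoint $\beta+\epsilon/2$, and use this for a small-spacing expansion. The midpoint moves with $\epsilon$, whereas the endpoint $\beta$ used here does not. Syed, Bouchard-Côté, Deligiannidis and Doucet [13, Appendix F] apply the central limit theorem at a single temperature. They do so for the rejection rate per unit spacing, after letting the spacing tend to zero.

The right side of (6) is also the acceptance rate of an independence sampler with proposal $p$ and target $q$; see Lee and Neal [7] for a 0.234 rule for such samplers. The limit (10) is local asymptotic normality in an exponential family, and computing under a fixed reference law is the familiar device of Le Cam [15, Chapters 6–7]. The lognormal value $2\Phi(-s/\sqrt2)$ occurs in pseudo-marginal MCMC [9], and it is one minus the Gini coefficient of the lognormal law [1]. The inequality $ACC\le\rho^d$ is a Bhattacharyya bound.

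Our contribution is to combine (6) and (7) into a proof of the theorem of [2], and to deduce Corollary 1.

## 3. Simulated Tempering

The same weight gives the companion results of [2, Section 4]. Simulated Tempering [8] runs a single chain and lets its temperature change. Suppose that the exact normalising constants are used, so that all temperature levels have equal stationary mass. A move from $\beta$ to $\beta+\epsilon$ at the state $\mathbf x\sim p$ is then accepted with probability $1\wedge w(\mathbf x)$. Its acceptance rate is $ACC_{ST}=\mathbb E[1\wedge W]$, and we put $ESJD_{ST}=\epsilon^2ACC_{ST}$.

**Theorem 2** ([2]). *Assume (3), (4) and exact normalising constants. If $d\to\infty$ with $\sqrt d\,\epsilon\to\ell\in(0,\infty)$, then*

$$
ACC_{ST}\to2\Phi\big(-\ell\sqrt I/2\big),\qquad d\cdot ESJD_{ST}\to2J\big(\ell/\sqrt2\big).
$$

*The latter limit is maximised at $\sqrt2\,\hat\ell$, where the limiting acceptance rate is again $\hat a$. Its maximum is twice that for MCMCMC.*

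*Proof.* Since $1\wedge W$ is bounded, (10) gives

$$
ACC_{ST}\to\mathbb P(L>1)+\mathbb E\big[L\,\mathbf 1_{L\le1}\big]=\mathbb P(N>s/2)+\mathbb P(N+s\le s/2)=2\Phi(-s/2).
$$

The remaining claims follow from the definition of $J$ and Theorem 1(b). ∎

## 4. Discussion

The identity (6) and the bound (7) hold for any two densities with the same support. The product form (3) enters the proof of Theorem 1 only through the lognormal limit (10). The limit $ACC\to2\Phi(-s/\sqrt2)$ therefore holds for any sequence of such pairs satisfying (10), with no further moment condition.

As in [2], the results here concern a single temperature move in stationarity, and they do not bound mixing times. For a diffusion limit that relates the same criterion to asymptotic variance in an idealised Simulated Tempering algorithm, see [12].
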